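\documentclass[12pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{An Elementary Proof for Gaussian Joint Source-Channel Coding with Correlated Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the mean squared error of sending an i.i.d.\ Gaussian source over a power-constrained additive white Gaussian noise channel, with one channel use per sample, when the interference is jointly Gaussian with the source and known noncausally to the transmitter. Huang and Narayanan gave two outer bounds for this problem and showed that a digital scheme and a hybrid scheme achieve a common distortion. We give a short, self-contained proof of this result. The encoder and the decoder each take the first point of a random list that falls in a ball, and the analysis needs only a geometric series and the law of large numbers. No typicality, good lattices, or earlier coding theorems are used. One application of the chain rule gives both outer bounds. It also shows that the schemes are optimal once their analog part may be any linear combination of source and interference.
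\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Problem Statement}
In this paper, we give a simpler proof of the main result of Huang and Narayanan \cite{HN}. The source $V^n$ and the interference $S^n$ consist of $n$ independent copies of a zero-mean Gaussian pair $(V,S)$ with covariance
\begin{equation}
 \Lambda_{VS}=\begin{pmatrix}\sigma_V^2&\rho\sigma_V\sigma_S\\ \rho\sigma_V\sigma_S&\sigma_S^2\end{pmatrix}.
\end{equation}
The encoder sends $X^n=f(V^n,S^n)$, and the decoder forms $\widehat V^n=g(Y^n)$ from
\begin{equation}
 Y^n=X^n+S^n+Z^n,
\end{equation}
where $Z^n\sim\mathcal N(0,N\cdot I)$ is independent of $(V^n,S^n)$. We write $|\cdot|$ for Euclidean length and $\|A^n\|^2=\frac1n\E|A^n|^2$ for the average power of a random vector. A code $(f,g)$ must satisfy $\|X^n\|^2\le P$, and its distortion is $d=\|V^n-\widehat V^n\|^2$. We call $D$ achievable if, for each $\varepsilon>0$, some code has $d\le D+\varepsilon$, and we denote the least such $D$ by $D_{opt}$. Throughout, $P,N,\sigma_V,\sigma_S>0$ and $|\rho|\le1$.

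An \emph{allocation} consists of an analog signal $X_a=aV+bS$, with $a,b$ real, and a power $p\ge0$ for the coded signal, such that $\E[X_a^2]+p\le P$. With the effective interference $S'=S+X_a$, put
\begin{equation}\label{eqn:D}
 D^*=\sigma_V^2-\frac{\E[VS']^2}{\E[S'^2]+p+N}>0,\qquad D(X_a,p)=\frac{D^*}{1+p/N}.
\end{equation}
Two coded signals are proposed in \cite{HN}. One is a Wyner-Ziv code followed by dirty paper coding (DPC), and the other is a hybrid digital and analog (HDA) code. In both, $X_a$ is a nonnegative multiple of $\gamma V+(1-\gamma)S$ with $\gamma\in[0,1]$, and $p=P-\E[X_a^2]$. The distortion $D_{sep}$ of the first is the infimum of $D(X_a,p)$ over these allocations. The distortion $D_{hda}$ of the second is the infimum of a linear estimation error, which we recall in Section~\ref{subsec:scalar}. The outer bounds of \cite{HN} are\footnote{The second bound is printed in \cite{HN} with $\rho$ in place of $|\rho|$, which presumes $\rho\ge0$. For $\rho=-1$ and $P=\sigma_S^2$ the printed form equals $\sigma_V^2$, and sending nothing does better.}
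\begin{equation}
 D_{ob,1}=\frac{\sigma_V^2(1-\rho^2)}{1+P/N},\qquad
 D_{ob,2}=\frac{\sigma_V^2}{1+(\sqrt P+|\rho|\sigma_S)^2/N}.
\end{equation}
The main result of \cite[Secs.~III--IV]{HN} is part (i) of the following theorem for the allocations just described, together with \eqref{eqn:HN}.

\begin{theorem}\label{thm:main}
For the model above, the following hold.
\begin{enumerate}
\item[(i)] For every allocation, $D(X_a,p)$ is achievable, both by an HDA scheme and by a digital DPC based scheme.
\item[(ii)] Every code has $d\ge D(X_a,p)$ for some allocation.
\end{enumerate}
Hence $D_{opt}$ is the minimum of $D(X_a,p)$ over all allocations. Moreover,
\begin{equation}\label{eqn:HN}
 \max\{D_{ob,1},D_{ob,2}\}\le D_{opt}\le D_{sep}=D_{hda}.
\end{equation}
\end{theorem}

We keep the auxiliary variables and the estimators of \cite{HN}, but change how codewords are drawn and selected. The coded signal is then exactly uniform in a ball and independent of the source, the interference and the noise. The decoder finds the right codeword because it searches a smaller ball than the encoder did. In the HDA scheme, no rate has to be chosen and no mutual information is computed.

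Section~\ref{sec:related} compares this argument with earlier ones. Section~\ref{sec:outer} proves the outer bounds, and Section~\ref{sec:schemes} constructs the two schemes. Section~\ref{sec:mismatch} recovers their distortions under a signal-to-noise ratio (SNR) mismatch, and Section~\ref{sec:conclusions} concludes. We do not revisit the numerical comparisons or the cognitive radio application in \cite{HN}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work on Coding with Known Interference}\label{sec:related}
In \cite{HN}, the digital scheme rests on the coding theorems of Costa \cite{Costa} and of Wyner and Ziv \cite{WZ}. The HDA scheme adapts the joint typicality argument of Wilson \emph{et al.} \cite{WNC}, and the two distortions are shown to agree by expanding a matrix expression. In the typicality argument the transmitted index depends on the whole codebook. Minero \emph{et al.} \cite{MLK} handle this dependence with a separate lemma, used alongside the covering and conditional typicality lemmas, and they reach Gaussian alphabets by discretization. Here Lemma~\ref{lem:first} and the law of large numbers replace these steps.

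In \cite{KZ}, Kochman and Zamir merge Wyner-Ziv coding and DPC by reducing an analog signal modulo a lattice. Our identity \eqref{eqn:U} is the one behind \cite{KZ} and \cite{WNC}, with the side information taken from the channel output as in \cite{HN}. Our schemes also borrow their modulo structure from \cite{KZ}. However, that proof imports the existence of lattices that are good both for covering and against a mixture of Gaussian noise and self-noise. We reduce only modulo a large cube and need no such result.

In \cite{LA}, Li and Anantharam replace covering and packing by their Poisson matching lemma. This is the closest earlier method. Lemma~\ref{lem:first} is a slightly weakened version of its special case for uniform distributions, and the labeled lists of Section~\ref{subsec:digital} follow their treatment of the Gelfand-Pinsker and Wyner-Ziv problems. Taking the first element of a set in a shared random order is an older idea \cite{Broder}; see also \cite{PK} for matching by rejection sampling. Our observation is that uniform distributions on balls suffice for the present problem, so that Poisson processes and information densities can be dropped as well.

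For the converse, \cite{HN} uses two genie arguments. Abou Saleh \emph{et al.} \cite{ACA} give further genie-aided bounds and layered schemes, allowing fading and unequal bandwidths. We instead keep track of the correlation between the input and the state, as is done for state amplification in \cite{Sutivong}, \cite{BTS} and for state masking in \cite{MS}. We have not seen the resulting Theorem~\ref{thm:main}(ii) stated for this model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Outer Bounds}\label{sec:outer}
\subsection{A Tight Outer Bound}
Take any code with $d<\infty$, and first let $|\rho|<1$. Projecting in the inner product associated with $\|\cdot\|$, write $X^n=aV^n+bS^n+G^n$ with $G^n$ orthogonal to $V^n$ and $S^n$. Then $X_a=aV+bS$ and $p=\|G^n\|^2$ form an allocation. We have $Y^n=S'^n+(G^n+Z^n)$, where the bracket has power $p+N$ and is orthogonal to $V^n$ and $S^n$. Thus $D^*$ is the squared distance from $V^n$ to the span of $Y^n$.

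Let $\delta$ be the squared distance from $S^n$ to the span of $V^n$ and $Y^n$. Orthogonalizing in the orders $(V^n,S^n,Y^n)$ and $(Y^n,V^n,S^n)$ gives two expressions for the same Gram determinant,
\begin{equation}\label{eqn:gram}
 (p+N)\det\Lambda_{VS}=\|Y^n\|^2\,D^*\,\delta .
\end{equation}
The same two orders, applied to the entropy, give
\begin{align}
 \frac n2\log\left((2\pi e)^3N\det\Lambda_{VS}\right)
 &\overset{(a)}{=}h(V^n,S^n,Y^n)\nonumber\\
 &=h(Y^n)+h(V^n|Y^n)+h(S^n|V^n,Y^n)\nonumber\\
 &\overset{(b)}{\le}\frac n2\log\left((2\pi e)^3\|Y^n\|^2\,d\,\delta\right),\label{eqn:chain}
\end{align}
where (a) holds because $Y^n-Z^n$ is a function of $(V^n,S^n)$, and (b) uses three times the maximum entropy bound $h(A^n|B)\le\frac n2\log(2\pi e\|A^n-\phi(B)\|^2)$, valid for any estimator $\phi$ \cite{Cover}. Exponentiating \eqref{eqn:chain} and dividing by \eqref{eqn:gram}, we obtain $d/D^*\ge N/(p+N)$, which is part (ii).

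If $|\rho|=1$, then $S$ is a multiple of $V$. The same argument applies to the pair $(V^n,Y^n)$, with $\sigma_V^2$ in place of $\det\Lambda_{VS}$ and without $\delta$.

\subsection{Outer Bounds 1 and 2}
Fix an allocation, and let $\tau=\sigma_V^2(1-\rho^2)$ and $c=\E[VS']/\sigma_V$. Then
\begin{equation}
 D^*\overset{(a)}{\ge}\frac{\tau(p+N)}{a^2\tau+p+N},\qquad
 D^*\overset{(b)}{\ge}\frac{\sigma_V^2(p+N)}{c^2+p+N},
\end{equation}
where the right side of (a) is the error of a linear estimator that also knows $S$, and (b) follows from $\E[S'^2]\ge c^2$. Since $a^2\tau\le\E[X_a^2]\le P-p$, (a) gives $D(X_a,p)\ge D_{ob,1}$. Since $|c|\le|\rho|\sigma_S+\sqrt{P-p}$, we have $c^2+p\le(\sqrt P+|\rho|\sigma_S)^2$, so (b) gives $D(X_a,p)\ge D_{ob,2}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proposed Schemes}\label{sec:schemes}
The allocations form a compact set on which $D(X_a,p)$ is continuous. It therefore suffices to prove part (i) when $p>0$ and $\E[X_a^2]+p<P$.

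\subsection{The Scalar Model}\label{subsec:scalar}
Let $G$ have mean zero and variance $p$ and be independent of $(V,S,Z)$, and let $Y=S'+G+Z$. With $\beta=\E[VY]/\E[Y^2]$ and $\alpha=p/(p+N)$, consider the two linear estimation errors
\begin{equation}
 W=V-\beta Y,\qquad F=G-\alpha(G+Z).
\end{equation}
Their variances are $D^*$ and $\nu=pN/(p+N)$. Since $F$ is uncorrelated with $V$, $S$ and $G+Z$, the variables $Y,W,F$ are pairwise uncorrelated. For any $\kappa>0$,
\begin{equation}\label{eqn:U}
 U:=(\alpha S'+\kappa V)+G=(\alpha+\kappa\beta)Y+R,\qquad R:=\kappa W+F .
\end{equation}
The residual $R$ is uncorrelated with $Y$ and has variance $q=\kappa^2D^*+\nu$. Hence the best linear estimate of $V$ from $(U,Y)$ is $\beta Y+\lambda R$ with $\lambda=\kappa D^*/q$, and its error is
\begin{equation}\label{eqn:mse}
 \E[(W-\lambda R)^2]=D^*-\frac{(\kappa D^*)^2}{q}=\frac{D^*\nu}{q}.
\end{equation}
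At $q=p$ this equals $D(X_a,p)$.

The value $q=p$ corresponds to $\kappa^2=p^2/((p+N)D^*)$, and $D_{hda}$ is defined in \cite{HN} as the infimum of the error \eqref{eqn:mse} for exactly this $\kappa$. (For $p=0$ the estimate uses $Y$ alone and the error is $D^*$.) Therefore $D_{hda}=D_{sep}$. It remains to achieve \eqref{eqn:mse} for each $\kappa$ with $q<p$.

\subsection{The First Point of a Random List}
\begin{lemma}\label{lem:first}
Let $C_1,C_2,\ldots$ be i.i.d.\ with law $\mu$, let $\mu(\mathcal A)=m>0$, and let $J$ be the first index with $C_J\in\mathcal A$. Then $C_J$ has law $\mu(\cdot\,|\mathcal A)$. If $\mathcal A'(c)$ is a jointly measurable family of sets with $\mu(\mathcal A'(c))\le m'$, then
\begin{equation}
 \Prob\{C_i\in\mathcal A'(C_J)\text{ for some }i<J\}\le m'/m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\mathcal E\subseteq\mathcal A$ we have $\Prob\{C_J\in\mathcal E\}=\sum_{j\ge1}(1-m)^{j-1}\mu(\mathcal E)=\mu(\mathcal E)/m$. For $i<j$, the event $\{J=j,\ C_i\in\mathcal A'(C_j)\}$ forces $C_j$ into $\mathcal A$, $C_i$ into $\mathcal A'(C_j)$, and the other $j-2$ earlier points out of $\mathcal A$. The union bound gives $\sum_{j\ge2}(j-1)\,mm'(1-m)^{j-2}=m'/m$.
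\end{IEEEproof}

To have a uniform distribution available, we work on the torus $\mathbb T=\mathbb R^n/(3\sqrt{np}\,\mathbb Z^n)$. For $t\in\mathbb R^n$ and $0<r\le p$, let $\Ball(t,r)$ be the image in $\mathbb T$ of $\{t+x:|x|^2<nr\}$. Each point of $\Ball(t,r)$ comes from a unique such $x$, called its \emph{offset}. The volume of $\Ball(t,r)$ is proportional to $r^{n/2}$ and does not depend on $t$.

\subsection{HDA Scheme}\label{subsec:HDA}
Fix $q'$ with $q<q'<p$.

\emph{Codebook Generation}: Draw $C_1,C_2,\ldots$ independently and uniformly from $\mathbb T$. The list is almost surely dense, so both searches below end for every input.

\emph{Encoding}: Let $G^n$ be the offset of the first point in $\Ball(\alpha S'^n+\kappa V^n,\,p)$. Send $X^n=X_a^n+G^n$.

\emph{Decoding}: Let $\widehat R^n$ be the offset of the first point in $\Ball((\alpha+\kappa\beta)Y^n,\,q')$.

\emph{Estimation}: Output $\widehat V^n=\beta Y^n+\lambda\widehat R^n$.

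For the analysis, define $W^n$, $F^n$, $R^n$ and $U^n$ by the linear formulas of Section~\ref{subsec:scalar}. Conditioned on $(V^n,S^n,Z^n)$, Lemma~\ref{lem:first} shows that $G^n$ is uniform on $\{|x|^2<np\}$. It is thus independent of these vectors, and the empirical second moments approach those of the scalar model:
\begin{equation}\label{eqn:lln}
 \E[\Delta_n]\to0,\qquad
 \Delta_n:=\sum_{A,B\in\{V,S,Z,G\}}\Big|\tfrac1n\langle A^n,B^n\rangle-\E[AB]\Big| .
\end{equation}
Indeed, the terms without $G$ obey the law of large numbers. The variable $|G^n|^2/n$ is at most $p$ and has mean $np/(n+2)$. For $A\in\{V,S,Z\}$, the cross term $\langle G^n,A^n\rangle/n$ has second moment at most $p\,\E[A^2]/n$. In particular, $|R^n|^2/n\to q$ in mean.

By \eqref{eqn:U}, the encoder's point is the image of $(\alpha+\kappa\beta)Y^n+R^n$. So $\widehat R^n=R^n$ unless $|R^n|^2\ge nq'$ or an earlier point lies in the decoder's ball. Given $(V^n,S^n,Z^n)$, that ball is a function of the encoder's point, and Lemma~\ref{lem:first} yields
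\begin{equation}\label{eqn:pe}
 \Prob\{\widehat R^n\ne R^n\}\le\Prob\{|R^n|^2\ge nq'\}+(q'/p)^{n/2}\to0 .
\end{equation}
Since $|\widehat R^n|^2<np$ even when decoding fails,
\begin{equation}\label{eqn:l2}
 \|\widehat R^n-R^n\|^2\le2(p+q)\,\Prob\{\widehat R^n\ne R^n\}+2\,\E\Big|\tfrac1n|R^n|^2-q\Big|\to0 .
\end{equation}

For each $n$, fix a list for which the conditional mean of $\Delta_n+|\widehat R^n-R^n|^2/n$ is at most its overall mean. Then \eqref{eqn:lln} and $\|\widehat R^n-R^n\|\to0$ hold for these deterministic codes. Their power tends to $\E[X_a^2]+p<P$. Because
\begin{equation}
 V^n-\widehat V^n=(W^n-\lambda R^n)+\lambda(R^n-\widehat R^n),
\end{equation}
their distortion tends to \eqref{eqn:mse}. Letting $q\uparrow p$ shows that $D(X_a,p)$ is achievable. With Section~\ref{sec:outer}, this proves \eqref{eqn:HN} and the formula for $D_{opt}$.

\subsection{Digital DPC Based Scheme}\label{subsec:digital}
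The one remaining claim is that the same distortion can be reached when the coded signal carries only a message. Since $q<p$, we can choose $q'>q$, $\nu'>\nu$ and a rate $r_0$ with
\begin{equation}\label{eqn:rate}
 q'/\nu<e^{2r_0}<p/\nu' .
\end{equation}
This forces $q',\nu'<p$, and $r_0\to\frac12\log(1+p/N)$ nats as $q\uparrow p$. Draw two independent lists as before, and give every point an independent uniform label from $\{1,\ldots,K\}$, where $K=\lceil e^{nr_0}\rceil$.

\emph{Encoding}: The Wyner-Ziv encoder takes the first point of list 1 in $\Ball(\kappa V^n,\nu)$, with offset $Q^n$ and label $M$. The DPC encoder takes the first point of list 2 with label $M$ in $\Ball(\alpha S'^n,p)$, with offset $G^n$. Send $X_a^n+G^n$.

\emph{Decoding}: Let $\widehat M$ be the label of the first point of list 2 in $\Ball(\alpha Y^n,\nu')$. Let $\widehat R^n$ be the offset of the first point of list 1 with label $\widehat M$ in $\Ball(\kappa\beta Y^n,q')$. Output $\beta Y^n+\lambda\widehat R^n$.

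By Lemma~\ref{lem:first}, $Q^n$ is uniform in its ball given $(V^n,S^n,Z^n)$, and $G^n$ is uniform in its ball given these vectors and list 1. So \eqref{eqn:lln} extends to a fifth independent variable $Q$, of mean zero and variance $\nu$. The two selected points are described by
\begin{equation}
 \alpha S'+G=\alpha Y+F,\qquad T:=\kappa V+Q=\kappa\beta Y+R,
\end{equation}
where now $R=\kappa W+Q$. Like $F$, the variable $Q$ has variance $\nu$ and is uncorrelated with $Y$ and $W$. Hence $\E[R^2]=q$ and \eqref{eqn:mse} still hold. Further,
\begin{align}
 \Prob\{\widehat M\ne M\}&\overset{(a)}{\le}\Prob\{|F^n|^2\ge n\nu'\}+K(\nu'/p)^{n/2},\\
 \Prob\{\widehat M=M,\ \widehat R^n\ne R^n\}&\overset{(b)}{\le}\Prob\{|R^n|^2\ge nq'\}+K^{-1}(q'/\nu)^{n/2},
\end{align}
where (a) applies Lemma~\ref{lem:first} to list 2, and (b) applies it to list 1 with the true label $M$ in the decoder's search. Each time we condition on $(V^n,S^n,Z^n)$ and the other list, so that $Y^n$ and $M$ are functions of the selected labeled point. Both bounds vanish by \eqref{eqn:lln} and \eqref{eqn:rate}. The argument from \eqref{eqn:l2} onward applies unchanged, and the proof of Theorem~\ref{thm:main} is complete.

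\begin{remark}
The two schemes agree because each gives the receiver $Y$ together with a copy of $\kappa V$ in uncorrelated noise of variance $\nu$. That copy is $U-\alpha Y=\kappa V+F$ in one scheme and $T=\kappa V+Q$ in the other.
\end{remark}

\begin{remark}
The restriction $\gamma\in[0,1]$ in \cite{HN} excludes $b<0$, that is, partial cancellation of the interference as used in \cite{MS}. The Appendix shows that this costs distortion: $D_{opt}<D_{sep}$ whenever $0<|\rho|<1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Performance under SNR Mismatch}\label{sec:mismatch}
Keep the deterministic encoders above, designed for $N$, and let the actual noise variance be $N_a$, known to the receiver. Write $Y_a$ for the output and $D_a^*$ for $D^*$ with $N_a$ in place of $N$. By \eqref{eqn:lln}, scaling $Y_a^n$ achieves $D_a^*$ for any $N_a>0$.

If $N_a\le N$, the receiver can add independent Gaussian noise of variance $N-N_a$ and run the original decoder. By \eqref{eqn:l2}, it recovers $U^n$ or $T^n$ with vanishing mean squared error. It therefore achieves the error of the best linear estimate of $V$ from $(U,Y_a)$ or from $(T,Y_a)$. Averaging the estimate over the added noise makes the receiver deterministic without increasing the distortion. For the digital scheme, this error $D_{mis}$ satisfies
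\begin{equation}
 \frac1{D_{mis}}=\frac1{D_a^*}+\frac{\kappa^2}{\nu}\ \longrightarrow\ \frac1{D_a^*}+\frac1{D(X_a,p)}-\frac1{D^*}\qquad\text{as }q\uparrow p .
\end{equation}
In this limit, the two errors are the mismatch distortions of \cite[Sec.~V]{HN}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}
We have reproved the inner and outer bounds of \cite{HN} for the bandwidth-matched Gaussian problem with correlated interference. Achievability reduces to the identity \eqref{eqn:U} and a comparison of the volumes of two balls. The converse reduces to expanding one determinant and one entropy in two orders. Taken over all allocations, the two arguments give the same value, which is therefore the optimal distortion.

\appendix[Strictness of $D_{opt}<D_{sep}$]
Let $0<|\rho|<1$. Write $S=\rho\sigma_SV/\sigma_V+s\xi$, where $s=\sigma_S\sqrt{1-\rho^2}>0$ and $\xi$ is a standard Gaussian independent of $V$. Write $X_a=xV/\sigma_V+y\xi$, so that $y=bs$. The constraint becomes $x^2+y^2+p\le P$, and \eqref{eqn:D} becomes
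\begin{equation}\label{eqn:explicit}
 \frac{N\sigma_V^2}{D(X_a,p)}=(N+p)\left(1+\frac{(\rho\sigma_S+x)^2}{(s+y)^2+p+N}\right).
\end{equation}
At $(x,y,p)=(0,0,P)$ this exceeds $N+P$, so every maximizer has $\rho\sigma_S+x\ne0$. If a maximizer had $y>0$, changing the sign of $y$ would increase \eqref{eqn:explicit}. If it had $y=0$, we could move to the feasible point $(tx,-\epsilon,t^2p)$ with $t=\sqrt{1-\epsilon^2/P}$. This changes $x$ and $p$ by $O(\epsilon^2)$ and lowers $(s+y)^2$ by $2s\epsilon-\epsilon^2$, so it increases \eqref{eqn:explicit} for small $\epsilon>0$. Thus every maximizer has $y<0$. The allocations of \cite{HN} lie in the compact set where $y\ge0$, and the strict inequality follows.

\end{document}
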